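\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\bd}{{\rm bd}}
\newcommand{\inte}{{\rm int}}

\title{On the Solution Sets of Non-Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which sets can be the solution set of an unconstrained Variational Inequality (VI) whose Jacobian is non-singular at every point that is not a solution. Arefizadeh and Nedi\'c proved that such a VI is solvable if its mapping has a closed range or is norm-coercive. In the first case, we show that a nonempty closed set is a solution set if and only if its bounded components are isolated and smoothly cellular, and every point outside it can escape to infinity without meeting it. In the second case, the solution sets are exactly the smoothly cellular sets, and a real analytic mapping has exactly one solution. We also obtain restrictions for constrained VIs and consequences for the Korpelevich and Popov methods.
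\end{abstract}

\section{Introduction}

Variational Inequalities (VIs) model equilibria in optimization, games, and networks~\cite{FP}. Once a VI is known to be solvable, one wants to know whether the solution is unique and, if not, how the solutions are arranged. For a continuous monotone mapping, the solution set is convex. Beyond monotonicity, Browder and Gupta~\cite{BG} and Gowda and Sznajder~\cite{GS} obtained connectedness results for equations whose mapping can be approximated by injective mappings; see~\cite[Section~3.6]{FP} for the applications to VIs.

Recently, Arefizadeh and Nedi\'c~\cite{AN} gave existence results of a different type. Their condition on a continuously differentiable mapping $F:\R^m\to\R^m$ is
\begin{equation}\label{eq-cond}
\det\nabla F(x)\ne0\qquad\hbox{whenever }F(x)\ne0 .
\end{equation}
Under~\eqref{eq-cond}, the VI$(\R^m,F)$ has a solution if $F$ has a closed range~\cite[Theorem~2]{AN} or is norm-coercive~\cite[Theorem~3]{AN}. For constrained VIs, they impose a similar condition on the natural or the normal mapping. The later work~\cite{AGN} studies the stability of solution sets under continuous-time dynamics. Condition~\eqref{eq-cond} asks nothing at the solutions themselves, so it appears to leave the solution set free. We ask which solution sets it actually allows.

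In this paper, we answer this question completely for both unconstrained results. The answer uses Brown's notion of a cellular set, which is a compact set with arbitrarily small neighborhoods that are copies of $\R^m$. For example, a circle in $\R^3$ is never a solution set under~\eqref{eq-cond}, while a circle with a half-line attached is one. Our contributions are the following.

\noindent(1) A necessary and sufficient condition for a set to be the solution set of a mapping that satisfies~\eqref{eq-cond} and has a closed range (Theorem~\ref{thm-main}). This is the main result. No regularity of the set is assumed.

\noindent(2) The corresponding characterization for norm-coercive mappings (Theorem~\ref{thm-coercive}). It implies that, for polynomial and real analytic mappings, the existence result~\cite[Theorem~3]{AN} is also a uniqueness result (Corollary~\ref{cor-analytic}).

\noindent(3) Necessary conditions for constrained VIs, a converse for compact sets in the interior of the constraint set, and further restrictions created by its boundary (Theorem~\ref{thm-constrained}, Theorem~\ref{thm-boundary}).

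Several ingredients are classical. Covering arguments for proper mappings underlie Hadamard's global inverse theorem and its extensions. In particular, for $m\ge3$, isolated singular points are known not to destroy global invertibility~\cite{CL}. Here the singular set may be large, and the mapping need not be proper. The collapsing of cellular sets is due to Brown~\cite{Brown}, and Theorem~\ref{thm-coercive} is close in spirit to Garay's description of global attractors by cellularity~\cite{Garay}. Removing bad points by pushing them to infinity is a device from the immersion theory of open manifolds~\cite{Whitehead,Hirsch}. That theory does not prescribe limits at the boundary of the domain, whereas our mapping must tend to zero on a given closed set and nowhere else. To our knowledge, the characterization in Theorem~\ref{thm-main} is new.

Section~\ref{sec-notions} collects the definitions. Section~\ref{sec-main} describes the solution sets of unconstrained and constrained VIs. Section~\ref{sec-alg} applies the description to the Korpelevich and Popov methods, and Section~\ref{sec-concl} concludes.

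\section{Notions and Terminology}\label{sec-notions}

We assume throughout that $m\ge2$. (For $m=1$, Rolle's theorem shows that a solution set under~\eqref{eq-cond} is an interval.) We write $B_r(x)$ for an open ball and $\Sp^m=\R^m\cup\{\infty\}$ for the $m$-sphere. A component is always a connected component.

\begin{defn}[Solutions and Minty Solutions \cite{FP,AN}]
Let $K\subseteq\R^m$ be nonempty, closed, and convex, and let $F:K\to\R^m$. The set $\SOL(K,F)$ consists of the points $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. A point $x^*\in K$ is a Minty solution if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$.
\end{defn}

In particular, $\SOL(\R^m,F)=F^{-1}(0)$. A mapping $F$ is \emph{norm-coercive} if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

\begin{defn}[Regular Mappings]
A continuous mapping $\Phi:\R^m\to\R^m$ is regular if it is a local homeomorphism at every point where it is non-zero. It is smoothly regular if it is continuously differentiable and satisfies~\eqref{eq-cond}.
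\end{defn}

\begin{defn}[Cellular Sets \cite{Brown}]
A nonempty compact set $C\subset\R^m$ is cellular if every neighborhood of $C$ contains an open neighborhood of $C$ that is homeomorphic to $\R^m$. It is smoothly cellular if these neighborhoods can be chosen diffeomorphic to $\R^m$.
\end{defn}

For $m\ne4$ the two notions coincide, because $\R^m$ has a unique smooth structure~\cite{Moise,Munkres,Stallings}. Cellular sets are connected. Compact convex sets, smooth arcs, and closed hemispheres are smoothly cellular.

We call a mapping \emph{positive} on an open set if it is $C^\infty$ there and has a positive Jacobian determinant. A self-map of $\R^m$ is \emph{supported in} an open set $O$ if it is the identity outside a compact subset of $O$. We fix a non-decreasing $C^\infty$ function $\eta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. We use three standard facts.
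\begin{itemize}
\item[(F1)] In a connected open set $O\subseteq\R^m$, any finite list of distinct points can be carried to any other such list of the same length by a diffeomorphism supported in $O$.
\item[(F2)] If an open set $O\subseteq\R^m$ is diffeomorphic to $\R^m$, then any compact subset of $O$ can be carried into any nonempty open subset of $O$ by a diffeomorphism supported in $O$.
\item[(F3)] If two connected open sets cover $\R^m$ or $\Sp^m$, then their intersection is connected. This follows from the Mayer--Vietoris sequence.
\end{itemize}

The following lemma is the smooth form of an argument of Brown~\cite{Brown}.

\begin{lem}[Collapsing]\label{lem-collapse}
Let $C$ be smoothly cellular, let $V\supset C$ be connected and open, and let $p\in V$. Then, there is a continuous mapping $c$, supported in $V$, such that $c(C)=\{p\}$ and $c$ is a positive diffeomorphism from $\R^m\setminus C$ onto $\R^m\setminus\{p\}$.
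\end{lem}
\begin{proof}
Choose bounded open sets $O_n$ diffeomorphic to $\R^m$ with $\cl(O_1)\subset V$, $\cl(O_{n+1})\subset O_n$, and $\bigcap_nO_n=C$. Let $c_0$ be the identity. Applying (F2) in $c_{n-1}(O_n)$, we obtain a diffeomorphism $c_n$ that equals $c_{n-1}$ outside $O_n$ and for which $X_n=c_n(\cl(O_{n+1}))$ has diameter less than $1/n$. The compact sets $X_n$ decrease to a point $p'\in V$, and the $c_n$ converge uniformly to a mapping $c$ with $c(C)=\{p'\}$. For each $n$, this mapping equals $c_n$ on $\R^m\setminus\cl(O_{n+1})$ and takes that set onto $\R^m\setminus X_n$. This proves the claim with $p'$ in place of $p$. Finally, we move $p'$ to $p$ by (F1).
\end{proof}

We will also collapse many sets at once. Let $\{C_j\}$ be a locally finite family of disjoint smoothly cellular sets in an open set $W$. They have disjoint connected open neighborhoods $V_j$ that are relatively compact in $W$ and locally finite in $W$. Applying Lemma~\ref{lem-collapse} in each $V_j$ gives a proper continuous mapping $c:W\to W$. It sends each $C_j$ to a prescribed point $p_j\in V_j$, and it is a positive diffeomorphism from $W\setminus\bigcup_jC_j$ onto $W\setminus\bigcup_j\{p_j\}$.

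\section{Main Results}\label{sec-main}

We begin with unconstrained VIs. The necessary conditions are proved for all regular mappings, so that they also apply to the non-differentiable mappings associated with constrained VIs.

\subsection{Unconstrained VI}

\subsubsection{Necessary Conditions}

We use the following classical result.

\begin{thm}[Generalized Schoenflies Theorem \cite{Brown,Mazur,Morse}]\label{thm-schoenflies}
Let $\Sigma$ be the image of $\Sp^{m-1}\times\{0\}$ under an embedding of $\Sp^{m-1}\times(-1,1)$ in $\R^m$. Then, the bounded component $\Omega$ of $\R^m\setminus\Sigma$ is homeomorphic to $\R^m$. If the embedding is a $C^1$ diffeomorphism onto its image, then $\Omega$ is diffeomorphic to $\R^m$.
\end{thm}

The second statement matters only for $m=4$. In its usual form, it says that the closure of either side of $\Sigma$ in $\Sp^m$ is homeomorphic to a ball, by a mapping that is a diffeomorphism away from one interior point. Placing that point at $\infty$ shows that $\R^m$ is $\cl(\Omega)$ with an open collar attached, which is diffeomorphic to $\Omega$.

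\begin{lem}\label{lem-local}
Let $\Phi$ be regular, let $t>0$, and let $D$ be a bounded component of $\{x\mid\|\Phi(x)\|<t\}$. Then, $C=D\cap\Phi^{-1}(0)$ is cellular, and it is smoothly cellular if $\Phi$ is smoothly regular. If $m\ge3$, then $\Phi$ maps $D\setminus C$ homeomorphically onto $B_t(0)\setminus\{0\}$.
\end{lem}
\begin{proof}
Since $\|\Phi\|=t$ on $\bd(D)$, the mapping $\Phi:D\to B_t(0)$ is proper and $D\setminus C\ne\emptyset$. Hence, $\Phi:D\setminus C\to B_t(0)\setminus\{0\}$ is a proper local homeomorphism, so it is a surjective finite covering. For $0<s<t$, let
\[
D_s=\{x\in D\mid\|\Phi(x)\|\le s\},\qquad \Sigma_s=\{x\in D\mid\|\Phi(x)\|=s\}.
\]
The sets $D_s$ are nonempty and compact, and they decrease to $C$ as $s\to0$. Lifting the radial segments gives a homeomorphism $D\setminus C\cong\Sigma_s\times(0,t)$ whose second coordinate is $\|\Phi\|$.

We claim that $E=\R^m\setminus D_s$ is connected. Otherwise, it has a bounded component $H$. Since $\bd(H)\subseteq D_s\subset D$, we have $\|\Phi\|\le s$ on $\bd(H)$, while $H$ contains points of $D\setminus D_s$, where $\|\Phi\|>s$. Thus, $\|\Phi\|$ has a positive local maximum in $H$. This is impossible for a local homeomorphism.

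By (F3), the set $D\cap E\cong\Sigma_s\times(s,t)$ is connected. Therefore, $\Sigma_s$ is a connected finite cover of $\Sp^{m-1}$. For $m\ge3$ the cover has one sheet, which proves the last statement. For $m=2$ it is a circle. In both cases, Theorem~\ref{thm-schoenflies} applies to $\Sigma_s$, and the bounded component of its complement is $D_s\setminus\Sigma_s$. These sets form a neighborhood basis of $C$. If $\Phi$ is smoothly regular, then the identifications above are $C^1$ diffeomorphisms, and the second part of Theorem~\ref{thm-schoenflies} applies.
\end{proof}

We call a component of a set $S$ \emph{isolated} if it is open in $S$. A point $x\notin S$ \emph{escapes from} $S$ if there is a continuous path $\gamma:[0,1)\to\R^m\setminus S$ with $\gamma(0)=x$ and $\|\gamma(t)\|\to\infty$ as $t\to1$.

\begin{lem}\label{lem-necessary}
Let $\Phi$ be regular and let $S=\Phi^{-1}(0)$. The following statements hold:
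\begin{itemize}
\item[(a)] Every bounded component of $S$ is isolated and cellular.
\item[(b)] Every point outside $S$ escapes from $S$.
\item[(c)] If $\Phi$ is norm-coercive, then $S$ is cellular. If also $m\ge3$, then $\Phi$ maps $\R^m\setminus S$ homeomorphically onto $\R^m\setminus\{0\}$.
\end{itemize}
If $\Phi$ is smoothly regular, then the cellular sets in (a) and (c) are smoothly cellular.
\end{lem}
\begin{proof}
(a) A compact component of a locally compact Hausdorff space has a compact open neighborhood (the \v{S}ura-Bura theorem~\cite{Remmert}). Hence, a bounded component $C$ of $S$ lies in a bounded open set $N$ with $\bd(N)\cap S=\emptyset$. Let $t=\min_{\bd(N)}\|\Phi\|>0$. The component $D$ of $\{\|\Phi\|<t\}$ that contains $C$ lies in $N$. By Lemma~\ref{lem-local}, $D\cap S$ is cellular, so it is connected and equals $C$.

(b) Let $\Phi(x)\ne0$. Let $\gamma:[1,T)\to\R^m\setminus S$ be the maximal path with $\gamma(1)=x$ and $\Phi(\gamma(t))=t\Phi(x)$. Suppose that $\gamma(t_n)\to\bar x$ for some $t_n\to T$. Then, $T<\infty$ and $\Phi(\bar x)=T\Phi(x)\neq0$. The local inverse of $\Phi$ at $\bar x$ lifts $t\Phi(x)$ for $t$ near $T$. This lift agrees with $\gamma$ at $t_n$ for large $n$, so by uniqueness of lifts it extends $\gamma$, a contradiction. Hence, $\|\gamma(t)\|\to\infty$ as $t\to T$.

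(c) The set $S$ is bounded. Any ball containing $S$ lies in a component of $\{\|\Phi\|<t\}$ for all large $t$, and this component is bounded. Both claims follow from Lemma~\ref{lem-local}, since the ball and $t$ can be arbitrarily large.
\end{proof}

\subsubsection{Norm-Coercive Mappings}

The next lemma allows us to ignore differentiability at the solutions when constructing mappings.

\begin{lem}[Flattening]\label{lem-flat}
Let $G:\R^m\to\R^m$ be continuous, and positive outside $G^{-1}(0)$. Let $\delta>0$. Then, there is a $C^\infty$ mapping $F$ with the same zeros and the same range as $G$, which is positive outside its zero set and equals $G$ wherever $\|G\|\ge\delta$.
\end{lem}
\begin{proof}
Let $\eta_n(t)=\eta(2nt/\delta-1)$ for $n\ge1$. The mapping $G_n=\eta_n(\|G\|)G$ vanishes near $G^{-1}(0)$, so it is $C^\infty$ on $\R^m$. Choose $\epsilon_n\in(0,2^{-n}]$ such that the $C^n$ norm of $\epsilon_nG_n$ on $B_n(0)$ is at most $2^{-n}$, and rescale these numbers by a common factor so that their sum is $1$. Then, $F=\sum_n\epsilon_nG_n$ is $C^\infty$, and $F=\psi(\|G\|)G$ with $\psi=\sum_n\epsilon_n\eta_n$. On $(0,\infty)$, the function $\psi$ is smooth, strictly positive, and non-decreasing, and it equals $1$ on $[\delta,\infty)$. Hence, $y\mapsto\psi(\|y\|)y$ is a positive diffeomorphism of $\R^m\setminus\{0\}$.
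\end{proof}

\begin{thm}\label{thm-coercive}
A set $S\subseteq\R^m$ equals $\SOL(\R^m,F)$ for some smoothly regular norm-coercive mapping $F$ if and only if $S$ is smoothly cellular. In this case, given a connected open set $V\supset S$ and a point $p\in V$, we can choose $F$ to be $C^\infty$ with $F(x)=x-p$ outside a compact subset of $V$.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem-necessary}(c). For sufficiency, take $c$ from Lemma~\ref{lem-collapse} and apply Lemma~\ref{lem-flat} to $G=c-p$, with $\delta$ such that $\cl(B_\delta(p))\subset V$.
\end{proof}

In particular, the solution set is connected, so an isolated solution is the only solution. For real analytic mappings, we combine this description with the following result.

\begin{thm}[Triangulation and Parity \cite{Loj,BH,Sullivan}]\label{thm-parity}
Let $S\subset\R^m$ be compact and semi-analytic, and let $S_0\subseteq S$ be finite. Suppose that, near each point of $S\setminus S_0$, the set $S$ is the zero set of a real analytic mapping. Then, $S$ has a finite triangulation in which the points of $S_0$ are vertices. If its dimension is $d\ge1$, then every $(d-1)$-simplex other than a point of $S_0$ is a face of an even number of $d$-simplices.
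\end{thm}

\begin{lem}\label{lem-tree}
If the set $S$ in Theorem~\ref{thm-parity} is homeomorphic to a cellular set, then $S$ is a single point or a finite tree whose leaves lie in $S_0$.
\end{lem}
\begin{proof}
A subset of $\R^m$ that is homeomorphic to a finite complex is a retract of some neighborhood. If it is cellular, it is therefore a retract of a copy of $\R^m$. Thus, $S$ is contractible. If $d\ge2$, the sum of all $d$-simplices is a cycle modulo $2$, and it is not a boundary. This contradicts contractibility. Hence, $d\le1$ and $S$ is a point or a tree. A leaf has odd degree, so it lies in $S_0$.
\end{proof}

\begin{cor}\label{cor-analytic}
Let $F:\R^m\to\R^m$ be real analytic and satisfy~\eqref{eq-cond}. Then, every bounded component of $\SOL(\R^m,F)$ is a single point. If $F$ is norm-coercive, then the VI$(\R^m,F)$ has exactly one solution, and for $m\ge3$ the mapping $F$ is a homeomorphism of $\R^m$.
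\end{cor}
\begin{proof}
Apply Lemma~\ref{lem-necessary}, and Lemma~\ref{lem-tree} with $S_0=\emptyset$. In the last case, $F$ is a proper continuous bijection.
\end{proof}

\subsubsection{Mappings with a Closed Range Set}

We now show that parts (a) and (b) of Lemma~\ref{lem-necessary} are the only restrictions when the range is closed. We first build a mapping that is undefined at some isolated points. We then gather these points on a half-line and remove the half-line.

A \emph{punctured mapping} on an open set $W\subseteq\R^m$ is a continuous mapping $g:W\setminus P\to\R^m$ that is positive outside its zero set, where the set $P$ of \emph{punctures} is locally finite in $W$. It \emph{decays} if $\{\|g\|\ge\epsilon\}$ is relatively compact in $W$ for every $\epsilon>0$.

\begin{lem}\label{lem-decay}
Every nonempty open set $W\subseteq\R^m$ carries a decaying punctured mapping $g$ with $0<\|g\|\le1$.
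\end{lem}
\begin{proof}
Let $\phi:W\to[1,\infty)$ be continuous with compact sublevel sets. For a closed ball $B$ with center $a$, let $B^-=\{x\in\inte(B)\mid x_1<a_1\}$. Cover each compact set $\{n\le\phi\le n+1\}$ by finitely many half-balls $B^-$ with $B\subset\{\phi>n-1\}$. We obtain balls $B_i$, with centers $a^i$ and radii $r_i$, that are locally finite in $W$ and satisfy $\bigcup_iB_i^-=W$. Small translations preserve each of the finite covers, so we may assume that the first coordinates $a^i_1$ are distinct. The discs $\Delta_i=B_i\cap\{x_1=a^i_1\}$ are then disjoint. Define
\[
b_i(x)=\begin{cases}\eta(r_i^2-\|x-a^i\|^2)&\hbox{if }x_1<a^i_1,\\ 0&\hbox{otherwise.}\end{cases}
\]
Outside $\Delta_i$, the function $b_i$ is smooth and $\partial b_i/\partial x_1\ge0$. Also, $b_i>0$ on $B_i^-$.

Choose compact sets $A_i\subset B_i^-$ that still cover $W$, and numbers $M_i>0$ with $M_ib_i(x)\ge\phi(x)+|x_1|$ on $A_i$. On $W\setminus\bigcup_i\Delta_i$, let
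\[
h(x)=\Big(x_1+\sum_iM_ib_i(x),\,x_2,\ldots,x_m\Big).
\]
Then, $\|h\|\ge\phi$ and
\[
\det\nabla h=1+\sum_iM_i\,\frac{\partial b_i}{\partial x_1}\ge1 .
\]
The reflected inversion $\iota(y)=(-y_1,y_2,\ldots,y_m)/\|y\|^2$ is positive on $\R^m\setminus\{0\}$. Let $c:W\to W$ collapse the discs $\Delta_i$ to points, and let $g=\iota\circ h\circ c^{-1}$ outside these points. Then, $0<\|g\|\le1$, and $\{\|g\|\ge\epsilon\}$ lies in the compact set $c(\{\phi\le1/\epsilon\})$.
\end{proof}

The next lemma adds a half-ball to the range of a mapping at the cost of one puncture.

\begin{lem}\label{lem-bulge}
Let $g$ be positive on an open ball $V$ with center $a$. Given a unit vector $e$ and $r>0$, let
\[
H=\{y\in B_r(g(a))\mid\langle y-g(a),e\rangle>0\}.
\]
Then, there are a positive mapping $\tilde g$ on $V\setminus\{a\}$, equal to $g$ outside a compact subset of $V$, and an open set $O\subset V\setminus\{a\}$, such that $\tilde g$ maps $O$ diffeomorphically onto $H$ and maps all other points into $g(V)$.
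\end{lem}
\begin{proof}
We may assume that $g(a)=0$. Choose $\delta\in(0,r)$ such that $g$ maps an open neighborhood $N\subseteq V$ of $a$ diffeomorphically onto $B_{2\delta}(0)$. Let $\theta(y)=\lambda(y)y$, where $\lambda(y)=1$ for $\|y\|\ge\delta$ and
\[
\lambda(y)=1+\Big(\frac r\delta-1\Big)\,\eta\Big(\frac{\langle y,e\rangle}{\delta^2-\|y\|^2}\Big)\qquad\hbox{for }\|y\|<\delta .
\]
The mapping $\theta$ is smooth outside the closed hemisphere $\Delta=\{\|y\|=\delta,\ \langle y,e\rangle\ge0\}$. Within $B_\delta(0)$, the function $\lambda$ is non-decreasing along the rays from the origin. Hence, outside $\Delta$,
\[
\det\nabla\theta=\lambda^{m-1}\big(\lambda+\langle y,\nabla\lambda\rangle\big)\ge1 .
\]
Ray by ray, $\theta$ maps $H\cap B_\delta(0)$ bijectively onto $H$, and it fixes all other points. By Lemma~\ref{lem-collapse}, some mapping $c$ supported in $B_{2\delta}(0)$ collapses $\Delta$ to the origin. We set $\tilde g=\theta\circ c^{-1}\circ g$ on $N\setminus\{a\}$ and $\tilde g=g$ on $V\setminus N$, and we take $O=(g|_N)^{-1}\big(c(H\cap B_\delta(0))\big)$.
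\end{proof}

\begin{lem}[Gathering]\label{lem-gather}
Let $W\subseteq\R^m$ be a connected open set such that $\Sp^m\setminus W$ is connected. Let $P$ and $Q$ be disjoint locally finite subsets of $W$. Let $\Gamma\subseteq W\setminus Q$ be connected and not relatively compact in $W$. Then, there is a positive diffeomorphism $k$ of $W$ that fixes every point of $Q$ and satisfies $k(P)\subseteq\Gamma$.
\end{lem}
\begin{proof}
First, every compact set $A\subset W$ lies in a compact set $A'\subset W$ for which $W\setminus A'$ is connected. Indeed, let $N$ be the component of $\Sp^m\setminus A$ that contains $\Sp^m\setminus W$, and let $A'=\Sp^m\setminus N$. Then, $W\setminus A'=W\cap N$ is connected by (F3).

We now construct compact sets $A_n$ that exhaust $W$, with $A_n\subseteq\inte(A_{n+1})$ and $W\setminus A_n$ connected, together with open sets $W_n$. Start with $A_0=A_1=A_2=\emptyset$. Given $A_0,\ldots,A_{n+2}$, choose a connected open set $W_n$, relatively compact in $W\setminus A_n$, that contains $A_{n+2}\setminus\inte(A_{n+1})$ and a point of $\Gamma$. Then choose $A_{n+3}$ so that its interior contains $A_{n+2}\cup\cl(W_n)$ and the $n$-th set of a fixed compact exhaustion of $W$. The sets $W_n$ form a locally finite cover of $W$, and $W_n\cap W_{n'}=\emptyset$ when $|n-n'|\ge3$. Each $W_n$ contains infinitely many points of $\Gamma$, because $\Gamma$ has no isolated points.

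We move the points of $P$ in three rounds, one for each residue of $n$ modulo $3$. In a given round, each set $W_n$ with that residue contains finitely many of the points in their current positions. By (F1), a diffeomorphism supported in the connected set $W_n\setminus Q$ carries all of them into $\Gamma$. The supports are disjoint and locally finite, so together these mappings form a diffeomorphism of $W$. Every point of $P$ is carried into $\Gamma$ in some round, and no round takes it out of $\Gamma$. We let $k$ be the composition of the three rounds.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm-main}
For a nonempty closed set $S\subseteq\R^m$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $S=\SOL(\R^m,F)$ for a continuously differentiable mapping $F$ that has a closed range and satisfies~\eqref{eq-cond}.
\item[(b)] Every bounded component of $S$ is isolated and smoothly cellular, and every point outside $S$ escapes from $S$.
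\end{itemize}
When they hold and $S\ne\R^m$, the mapping $F$ can be chosen $C^\infty$ and onto, with $\det\nabla F>0$ outside $S$.
\end{thm}
\begin{proof}
Lemma~\ref{lem-necessary} shows that (a) implies (b). Assume (b). If $S=\R^m$ we take $F=0$, so let $S\ne\R^m$.

Let $S_\infty$ be the union of the unbounded components of $S$. It is closed, since the bounded components are isolated. Fix a component $W$ of $\R^m\setminus S_\infty$. The set $S_\infty\cup\{\infty\}$ is connected, and it meets the closure in $\Sp^m$ of every component of its complement. Hence, $\Sp^m\setminus W$ is connected.

Let $C_j$ be the components of $S$ that lie in $W$. They are compact and isolated, and their union is closed in $W$, so they are locally finite in $W$. Choose neighborhoods $V_j$ as described after Lemma~\ref{lem-collapse}. We construct a mapping $G_W$ on $W$ in five steps.

\smallskip\noindent{\it Step 1: A half-line.} The connected non-compact set $W$ is not covered by the $C_j$. By (b), $W\setminus S$ therefore contains a path that tends to infinity. Making this path polygonal, erasing its loops, and rounding its corners, we obtain a smooth half-line that is properly embedded in $\R^m$. Write $y=(y_1,y')\in\R\times\R^{m-1}$. A thin tubular neighborhood gives a smooth open embedding $\tau:\R^m\to W\setminus S$ such that
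\[
T=\tau(\{y_1\ge-1,\ \|y'\|\le1\})
\]
is closed in $\R^m$. Let $\rho=\tau(\rho_0)$, where $\rho_0=\{y_1\ge0,\ y'=0\}$.

\smallskip\noindent{\it Step 2: One zero for each $C_j$.} Let $g_1$ be given by Lemma~\ref{lem-decay}. In each $V_j$, choose a ball that contains no puncture, and let $b\ne0$ be the value of $g_1$ at its center. Apply Lemma~\ref{lem-bulge} in this ball with $e=-b/\|b\|$ and $r=2\|b\|$. The half-ball $H$ contains $0$ and lies in $B_{3\|b\|}(0)$. We obtain a punctured mapping $g_2$ with exactly one zero $q_j$ in each $V_j$ and no other zeros. On $V_j$ we have $\|g_2\|\le3\sup_{V_j}\|g_1\|$. Since the $V_j$ are relatively compact and locally finite in $W$, the mapping $g_2$ decays. Also, $\|g_2\|\le3$.

\smallskip\noindent{\it Step 3: Placing the zeros and the punctures.} Let $c:W\to W$ collapse each $C_j$ to $q_j$. Apply Lemma~\ref{lem-gather} to the set $P$ of punctures of $g_2$, the set $Q$ of its zeros, and $\Gamma=c(\rho)$. The set $\Gamma$ is not relatively compact, because $c$ is proper. Define
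\[
g_3=g_2\circ k^{-1}\circ c .
\]
This is a punctured mapping whose punctures lie on $\rho$ and whose zero set is $S\cap W$. It decays, since $k^{-1}\circ c$ is proper, and $\|g_3\|\le3$.

\smallskip\noindent{\it Step 4: Filling the range.} We perform this step for only one component $W$, and we set $g_4=g_3$ for all the others. Write $\R^m\setminus\{0\}$ as a union of closed balls $A_1,A_2,\ldots$ Since $g_3$ decays, there are distinct points $a_n\in\rho$, tending to infinity, that are not punctures and satisfy $g_3(a_n)\notin A_n$. Around them, choose a locally finite family of disjoint open balls in $T$ that contain no punctures.

Fix $n$, and take a hyperplane that strictly separates $A_n$ from $0$. By (F1), there is a diffeomorphism $R$, supported in $\R^m\setminus(A_n\cup\{0\})$, that moves $g_3(a_n)$ onto this hyperplane. Apply Lemma~\ref{lem-bulge} to $R\circ g_3$ in the ball around $a_n$, with a half-ball $H$ that contains $A_n$ but not $0$, and compose the result with $R^{-1}$. The new mapping has no zeros in this ball, and it takes a compact set $A_n'\subset O$ onto $A_n$. The set $O$ is diffeomorphic to $\R^m$, and $\rho$ is closed and nowhere dense. By (F2), after precomposing with a diffeomorphism supported in $O$, we may assume that $A_n'\cap\rho=\emptyset$.

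Doing this for all $n$ gives a punctured mapping $g_4$ that equals $g_3$ outside $T$. Its punctures lie on $\rho$, its zero set is $S\cap W$, and $g_4(W\setminus\rho)\supseteq\R^m\setminus\{0\}$.

\smallskip\noindent{\it Step 5: Removing the half-line.} Let $\omega(y)=\eta(1-\|y\|^2)/\|y\|^2$, and define
\[
\sigma_0(y)=\Big(y_1+\int_{-\infty}^{y_1}\omega(s,y')\,ds,\ y'\Big)\qquad\hbox{for }y\notin\rho_0 .
\]
This mapping is smooth, with Jacobian determinant $1+\omega$. It maps each line on which $y'$ is a non-zero constant onto itself. It maps the negative $y_1$-axis onto the whole axis, because the integral diverges at the origin. Thus, $\sigma_0$ is a positive diffeomorphism from $\R^m\setminus\rho_0$ onto $\R^m$, and it is the identity outside $\tau^{-1}(T)$. Extending $\tau\circ\sigma_0\circ\tau^{-1}$ by the identity gives a positive diffeomorphism $\sigma:W\setminus\rho\to W$.

Let $G_W=g_4\circ\sigma^{-1}$. This mapping is continuous on all of $W$, vanishes exactly on $S\cap W$, and is positive elsewhere. A point $z\in\bd(W)$ does not belong to the closed set $T$, so $G_W=g_3$ near $z$. Since $g_3$ decays,
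\begin{equation}\label{eq-limit}
G_W(x)\to0\qquad\hbox{as }x\to z\in\bd(W).
\end{equation}

\smallskip
Finally, list the components of $\R^m\setminus S_\infty$ as $W^1,W^2,\ldots$, where $W^1$ is the one used in Step~4. Let $G=G_{W^i}/i$ on $W^i$ and $G=0$ on $S_\infty$. We have $\|G\|\le3/i$ on $W^i$ for $i\ge2$. Together with~\eqref{eq-limit}, this shows that $G$ is continuous on $\R^m$. Its zero set is $S$, it is positive outside $S$, and it is onto. Lemma~\ref{lem-flat} gives the required mapping $F$.
\end{proof}

Table~\ref{tab} illustrates the three results. The sign $+$ means that the set is a solution set for some mapping of the given type that satisfies~\eqref{eq-cond}, and the sign $-$ means that it never is.

\begin{table}[ht]
\centering
\caption{Possible solution sets in $\R^3$}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Closed range & Norm-coercive & Norm-coercive, analytic\\
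\midrule
One point & $+$ & $+$ & $+$\\
Segment or closed ball & $+$ & $+$ & $-$\\
Two points, or the lattice $\mathbb{Z}^3$ & $+$ & $-$ & $-$\\
Cantor set & $-$ & $-$ & $-$\\
Cantor set $\times\,\R^2$ & $+$ & $-$ & $-$\\
Circle & $-$ & $-$ & $-$\\
Circle with a half-line attached & $+$ & $-$ & $-$\\
Sphere with a half-line attached & $-$ & $-$ & $-$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Constrained VI}

Let $K\subseteq\R^m$ be nonempty, closed, and convex, with projection $\Pi_K$ and normal cones $N_K(x)$. Let $F:\R^m\to\R^m$ be Lipschitz continuous. The natural and normal mappings are
\[
F_K^{\rm nat}(v)=v-\Pi_K[v-F(v)],\qquad F_K^{\rm nor}(v)=v-\Pi_K[v]+F(\Pi_K[v]).
\]
The zero set of $F_K^{\rm nat}$ is $\SOL(K,F)$. The projection maps the zero set of $F_K^{\rm nor}$ homeomorphically onto $\SOL(K,F)$, with inverse $x\mapsto x-F(x)$; see~\cite[Propositions~1.5.8 and~1.5.9]{FP}.

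We say that a Lipschitz mapping satisfies the \emph{rank condition} if, at each point where it is non-zero, every matrix in its Clarke generalized Jacobian is invertible. Such a mapping is regular by Clarke's inverse theorem~\cite{Clarke}. This is the condition behind Corollaries~2--4 of~\cite{AN}.

\begin{thm}\label{thm-constrained}
The following statements hold:
\begin{itemize}
\item[(a)] If $F_K^{\rm nat}$ satisfies the rank condition, then the bounded components of $\SOL(K,F)$ are isolated and cellular, and every point outside $\SOL(K,F)$ escapes from it. If $F_K^{\rm nat}$ is also norm-coercive, then $\SOL(K,F)$ is cellular.
\item[(b)] If $F_K^{\rm nor}$ satisfies the rank condition and is norm-coercive, then $\SOL(K,F)$ is homeomorphic to a cellular set.
\item[(c)] Every smoothly cellular set $S\subset\inte(K)$ equals $\SOL(K,F)$ for a Lipschitz $C^\infty$ mapping $F$ whose natural and normal mappings are both norm-coercive and satisfy the rank condition.
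\end{itemize}
\end{thm}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem-necessary}. For (c), Theorem~\ref{thm-coercive} gives a smoothly regular $C^\infty$ mapping $F_0$ with zero set $S$, such that $F_0(x)=x-p$ outside a compact set $E\subset\inte(K)$ containing $p$. Let $F=\epsilon F_0$. For a small $\epsilon\in(0,1)$, both $F_K^{\rm nat}$ and $F_K^{\rm nor}$ equal $F$ in a neighborhood of $E$. Outside $E$, they are given by
\[
v-\Pi_K[(1-\epsilon)v+\epsilon p]\qquad\hbox{and}\qquad v-(1-\epsilon)\Pi_K[v]-\epsilon p,
\]
respectively. Each expression is the identity minus a $(1-\epsilon)$-contraction with fixed point $p$. Hence, it is norm-coercive, it vanishes only at $p$, and all matrices in its generalized Jacobian are invertible.
\end{proof}

When the solution set reaches the boundary of $K$, the rank condition on the normal mapping imposes further restrictions.

\begin{thm}\label{thm-boundary}
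Let $m\ge3$, let $F_K^{\rm nor}$ be norm-coercive and satisfy the rank condition, and let $S=\SOL(K,F)$. The following statements hold:
\begin{itemize}
\item[(a)] Each supporting hyperplane of $K$ contains at most one solution.
\item[(b)] The set $K\setminus S$ is homotopy equivalent to the set $U$ of unit vectors outside $\bigcup_{x\in S}N_K(x)$.
\item[(c)] If $K$ is an intersection of $r$ half-spaces and $F$ is real analytic, then $S$ is a single point or a finite tree with at most $r$ leaves.
\end{itemize}
\end{thm}
\begin{proof}
Let $\Phi=F_K^{\rm nor}$ and $Z=\Phi^{-1}(0)$. By Lemma~\ref{lem-necessary}(c), $\Phi:\R^m\setminus Z\to\R^m\setminus\{0\}$ is a homeomorphism.

(a) Let $x\in S$ and $0\ne u\in N_K(x)$. Since $-F(x)\in N_K(x)$, the point $v=x-F(x)+u$ satisfies $\Pi_K[v]=x$ and $\Phi(v)=u$. Thus, $u$ determines $x$.

(b) The open set $X=\{v\mid\Pi_K[v]\notin S\}$ is disjoint from $Z$, and it deformation retracts onto $K\setminus S$ along the projection segments. The mapping $\Phi$ takes $X$ homeomorphically onto the complement of
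\[
Y=\bigcup_{x\in S}\big(F(x)+N_K(x)\big).
\]
Hence, $Y$ is closed. It is star-shaped about $0$, being a union of convex sets that contain $0$. It contains the whole ray through a unit vector $u$ if and only if $u\notin U$. Indeed, one direction was shown in (a). For the other, if $nu-F(x^n)\in N_K(x^n)$ with $x^n\in S$, we divide by $n$ and pass to a limit, using the compactness of $S$. Therefore,
\[
\R^m\setminus Y=\{tu\mid u\in U,\ t>t_0(u)\},
\]
where $t_0$ is finite and upper semicontinuous on $U$. This set deformation retracts along the rays onto the graph of any continuous function larger than $t_0$, which is a copy of $U$.

(c) By (a), the set $S_0$ of solutions at which some constraint is active has at most $r$ points. We have $S=S_0\cup(K\cap F^{-1}(0))$, and $S$ agrees with $F^{-1}(0)$ near each point of $S\setminus S_0$. The claim follows from Theorem~\ref{thm-constrained}(b) and Lemma~\ref{lem-tree}.
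\end{proof}

For example, let $K$ be the unit ball in $\R^3$, and let $S$ be a smooth arc that meets the sphere only at its two endpoints, transversally. Part~(b) requires the fundamental group of $K\setminus S$ to be $\mathbb{Z}$. An arc tied in a trefoil knot is therefore excluded, although it is smoothly cellular. Thus, the interior assumption in Theorem~\ref{thm-constrained}(c) cannot be dropped.

In part~(c), uniqueness can fail. For $K=[-1,1]\times\R^{m-1}$ and $F(s,y)=\big(s\|y\|^2/(1+\|y\|^2),\,y\big)$, the hypotheses hold and the solution set is $[-1,1]\times\{0\}$.

\section{Algorithms}\label{sec-alg}

In this section, we take $K=\R^m$. With a stepsize $\alpha>0$, the Korpelevich method~\cite{Korp} is
\[
y^k=x^k-\alpha F(x^k),\qquad x^{k+1}=x^k-\alpha F(y^k),
\]
and the Popov method~\cite{Popov} is
\[
x^{k+1}=x^k-\alpha F(y^k),\qquad y^{k+1}=x^{k+1}-\alpha F(y^k).
\]
Suppose that $F$ is $L$-Lipschitz and that a Minty solution exists. For $\alpha<1/L$ and $\alpha<1/(3L)$, respectively, the iterates $x^k$ are bounded and their accumulation points are solutions~\cite[Theorems~10 and~11]{AN}. We ask whether the existence conditions of~\cite{AN} make the whole sequence converge. The answer depends on analyticity.

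\begin{thm}
Let $F$ be $L$-Lipschitz, smoothly regular, and norm-coercive, and let a Minty solution exist.
\begin{itemize}
\item[(a)] If $F$ is real analytic, then both methods, with the stepsizes above, converge to the unique solution.
\item[(b)] There is such a $C^\infty$ mapping on $\R^2$ for which the Korpelevich iterates accumulate at every point of the unit circle, for all $\alpha\in(0,1/L)$ and all $x^0$ with $\|x^0\|>1$.
\end{itemize}
\end{thm}
\begin{proof}
(a) By Corollary~\ref{cor-analytic}, the bounded sequence $\{x^k\}$ has only one accumulation point.

(b) Identify $\R^2$ with $\mathbb{C}$, and let $F(x)=i\psi(|x|)x$ with $\psi(r)=\eta(r-1)$. This mapping is Lipschitz and norm-coercive, and $0$ is a Minty solution. The solution set is the closed unit disc. Outside it, $\det\nabla F=\psi(\psi+r\psi')>0$.

Let $r_k=|x^k|$, $a_k=\alpha\psi(r_k)$, and $b_k=\alpha\psi(|y^k|)$. Then,
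\[
y^k=(1-ia_k)x^k,\qquad x^{k+1}=(1-a_kb_k-ib_k)x^k .
\]
Since $|y^k|\ge r_k$ and $L\ge1$, we have $a_k\le b_k<1$. The Cauchy--Schwarz inequality gives $(1-a_kb_k)^2+b_k^2\ge1/(1+a_k^2)$. If $r_k>1$, then $a_kr_k=\alpha|F(x^k)|\le r_k-1$, so $a_k\le\ln r_k$. Hence,
\[
\ln r_{k+1}\ge\ln r_k-\frac{a_k^2}{2}\ge\Big(1-\frac{a_k}{2}\Big)\ln r_k>0 .
\]
Thus, $r_k>1$ for all $k$. The accumulation points are solutions, so $r_k\to1$, and the last display forces $\sum_ka_k=\infty$. Step $k$ turns the iterate clockwise by the angle $\arctan\big(b_k/(1-a_kb_k)\big)\ge\arctan a_k$. These angles tend to zero and have an infinite sum, which proves the claim.
\end{proof}

\section{Conclusions}\label{sec-concl}

In this paper, we characterized the solution sets allowed by the two unconstrained existence theorems of~\cite{AN}. With a closed range, they are the nonempty closed sets that have isolated, smoothly cellular bounded components and from which every outside point escapes. With norm-coercivity, they are the smoothly cellular sets, and analyticity reduces them to a point. For constrained VIs, we proved necessary conditions and a converse for compact sets in the interior of the constraint set. We have not characterized the solution sets that meet the boundary. Theorem~\ref{thm-boundary} shows that, for the normal mapping, their description must involve more than cellularity.

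\end{document}
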